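# A SHORT DERIVATION OF COMPETITIVE CYCLES AND POSTERIOR PERFORMANCE IN REPEATED 2 × 2 GAMES WITH BAYESIAN PLAYERS

Claude

*Autonomous unpublished manuscript*

Eliashberg (1981) studied two competitors who repeatedly play a two-by-two game with strict preferences, revise beta priors, and choose myopic best replies under a fixed tie rule. For games without a pure equilibrium, his main result gives exact quadratic formulas for the number of visits to each outcome, under integrality and payoff conditions. He also asserts that the empirical frequencies converge to the mixed equilibrium. This paper derives both conclusions from four one-line balance equations. The formulas are proved under his hypotheses. Convergence is proved for all such games and all beta priors, at the sharp rate. The remaining games are treated as well. There, his propositions on symmetric oscillation need a further condition on the priors, which is supplied.

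(GAMES—NONCOOPERATIVE; DECISION ANALYSIS—SEQUENTIAL; FICTITIOUS PLAY)

## 1. Introduction

A Bayesian decision maker chooses by expected return, but is paid according to what actually happens. When two such decision makers compete repeatedly, each one's choices become the other's data, and their realized, or posterior, performance can be calculated. Eliashberg [6] carried out this calculation for 2 × 2 games. His principal finding concerns games with no pure equilibrium, in which play passes through the four outcomes in cycles of growing length. It has two parts:

- exact formulas for the visits made during the first $t$ cycles, under conditions on the payoffs and priors [6, Proposition 5];
- convergence of the empirical frequencies to the mixed equilibrium [6, end of §3].

The proof sketched in [6] for the formulas sets up four coupled inequalities for the cumulative counts and proceeds by induction. The expressions to be verified are quadratic, and they differ for odd and even $t$. The convergence statement is a case of Miyasawa's theorem on fictitious play [10], for which several proofs are now known.

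Our purpose is to obtain both parts from one elementary observation. Between two switches by the same player, the advantage of his current action first builds up and then runs down. The two movements cancel, except for an overshoot of at most one step at each end. This gives one linear equation for each pair of successive runs of play. Adding three of these equations yields the exact formulas. Writing all four as a chain of inequalities yields convergence. No result from the literature is used in the proofs.

The model and the earlier proofs are described in §2. The propositions are stated and proved in §3. Examples are given in §4, including one which shows that Propositions 2 and 6 of [6] fail as printed. A summary follows in §5.

## 2. The Repeated Game and the Bayesian Model

Player I chooses $\alpha_1$ or $\alpha_2$, and Player II simultaneously chooses $\beta_1$ or $\beta_2$. The four states are

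$$\sigma_1=(\alpha_1,\beta_1),\quad \sigma_2=(\alpha_1,\beta_2),\quad \sigma_3=(\alpha_2,\beta_1),\quad \sigma_4=(\alpha_2,\beta_2).$$

The players' returns $R^{\mathrm I}$ and $R^{\mathrm{II}}$ rank the states strictly. As in [6], put

$$S=R^{\mathrm I}(\sigma_4)-R^{\mathrm I}(\sigma_2),\qquad T=R^{\mathrm I}(\sigma_3)-R^{\mathrm I}(\sigma_1),$$

$$U=R^{\mathrm{II}}(\sigma_4)-R^{\mathrm{II}}(\sigma_3),\qquad V=R^{\mathrm{II}}(\sigma_2)-R^{\mathrm{II}}(\sigma_1).$$

Players and actions are labeled so that the game belongs to one of three classes:

- Class (i): $S,T>0$.
- Class (ii): $S,U<0$ and $T,V>0$.
- Class (iii): $T,U<0$ and $S,V>0$.

The games without a pure equilibrium are those of Class (iii).

Each player treats the opponent's choices as Bernoulli trials and has a beta prior on the probability of the opponent's first action. The prior has parameters $n>r>0$ and mean $r/n$. Each observation adds one to $n$, and also adds one to $r$ if the first action was observed. At every play a player takes the action with the larger expected return. In a tie he takes his second action.

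Suppose that $\alpha_1,\alpha_2,\beta_1,\beta_2$ have been used $A_1,A_2,B_1,B_2$ times in the first $m$ plays. The expected advantage of the second action over the first is then $X/(n^{\mathrm I}+m)$ for Player I and $Y/(n^{\mathrm{II}}+m)$ for Player II, where

$$X=\epsilon+TB_1+SB_2,\qquad Y=\delta+VA_1+UA_2. \tag{2.1}$$

The constants are given by the initial parameters:

$$\epsilon=r^{\mathrm I}T+(n^{\mathrm I}-r^{\mathrm I})S,\qquad \delta=r^{\mathrm{II}}V+(n^{\mathrm{II}}-r^{\mathrm{II}})U.$$

For Classes (ii) and (iii) we keep the notation of [6]:

$$K=|S/T|,\qquad L=-U/V,\qquad M=\delta/(-U),\qquad N=\epsilon/|T|.$$

The mixed equilibrium assigns probability $p^*=L/(L+1)$ to $\alpha_1$ and $q^*=K/(K+1)$ to $\beta_1$.

Let $x=X/|T|$ and $y=Y/V$. By (2.1), the point $(x,y)$ starts at $(N,LM)$ and moves according to Table 1. In speaking of signs we count zero as positive.

**TABLE 1.** *The State Played and the Resulting Change in $(x,y)$*

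| Position | State | Step in Class (iii) | Step in Class (ii) |
|---|---|---|---|
| $x\ge0,\ y\ge0$ | $\sigma_4$ | $(K,-L)$ | $(-K,-L)$ |
| $x\ge0,\ y<0$ | $\sigma_3$ | $(-1,-L)$ | $(1,-L)$ |
| $x<0,\ y<0$ | $\sigma_1$ | $(-1,1)$ | $(1,1)$ |
| $x<0,\ y\ge0$ | $\sigma_2$ | $(K,1)$ | $(-K,1)$ |

This process is Brown's fictitious play [3] with weighted initial beliefs. Besides Miyasawa's original proof, there are three established routes to its convergence in Class (iii).

1. One can pass to a zero-sum game with the same best replies and apply Robinson's theorem [13], as Monderer and Shapley do [12]. The work is then done by Robinson's induction over submatrices.
2. Metrick and Polak [9] argue geometrically in the square of beliefs, where the path spirals toward the equilibrium in steps of shrinking size.
3. One can introduce an energy function, the unnormalized duality gap. One bounds its increase at each switch, bounds the run lengths in terms of it, and combines the two estimates. Abernethy, Lai and Wibisono [1] obtain the rate $m^{-1/2}$ in this way for diagonal zero-sum games under lexicographic tie-breaking, and note that the rate was already known for two actions. Lazarsfeld et al. [8] give a related analysis of rock-paper-scissors games.

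The first and third routes also apply to larger games, and Robinson's theorem allows any tie rule. Our argument is confined to the present model. Within it, the argument needs no auxiliary game, geometry of beliefs, or energy function, and it also gives the exact counts.

Its ingredients have precedents. Cumulative payoffs serve as coordinates in [13], and Bailey and Piliouras [2] use essentially the plane of Table 1 to study gradient descent. The closest idea is Shapley's comparison of successive run lengths [15], which he used to prove nonconvergence in a 3 × 3 game. That method was developed by Rosenmüller [14] and by Krishna and Sjöström [7]. Daskalakis and Pan [4] use explicit, linearly growing runs for the 2 × 2 identity matrix. What we add is to keep the four overshoots exactly and to use their signs and, in the integer case, their residues.

## 3. Analysis of the Cycles and of Posterior Performance

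We begin with Class (iii). A *run* is a maximal block of consecutive plays of one state. A *cycle* extends from the beginning of one run of $\sigma_4$ to the beginning of the next.

**PROPOSITION 1.** *In a game of Class* (iii)*, with any beta priors, every run is finite and the runs follow the cyclic order $\sigma_4,\sigma_3,\sigma_1,\sigma_2$. Let $i_t,j_t,k_t,l_t$ be their respective lengths in cycle $t$. Let $a_t,b_t,c_t,d_t$ be the values of $x,-y,-x,y$, respectively, at the beginnings of these four runs. Then*

$$\begin{aligned}
j_t&=Ki_t+a_t+c_t,\\
k_t&=Lj_t+b_t+d_t,\\
Kl_t&=k_t+c_t+a_{t+1},\\
Li_{t+1}&=l_t+d_t+b_{t+1},
\end{aligned}\tag{3.1}$$

*where $a_1\ge0$ and, for all $t\ge1$,*

$$0\le a_{t+1}<K,\qquad 0<b_t\le L,\qquad 0<c_t\le1,\qquad 0\le d_t<1. \tag{3.2}$$

**PROOF.** In each row of Table 1, one coordinate moves so as to keep its sign, while the other moves at constant speed toward the opposite sign. Hence each run ends, and it is followed by the state in the next row, taken cyclically.

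Each quantity in (3.2) is the absolute value of a coordinate that has just changed sign. The size of the step just taken gives the stated bound.

During the runs of $\sigma_4$ and $\sigma_3$, the coordinate $x$ starts at $a_t$, rises by $Ki_t$, falls by $j_t$, and ends at $-c_t$. This is the first equation of (3.1). The next three pairs of successive runs give the others:

$$-b_t-Lj_t+k_t=d_t,\qquad -c_t-k_t+Kl_t=a_{t+1},\qquad d_t+l_t-Li_{t+1}=-b_{t+1}.\qquad\blacksquare$$

Primes will denote sums over the first $t$ cycles, so that $i'_t=i_1+\dots+i_t$. The next statement is Proposition 5 of [6]. That proposition also lists the conditions $r^{\mathrm I}/n^{\mathrm I}\le q^*$ and $r^{\mathrm{II}}/n^{\mathrm{II}}\ge p^*$, which are equivalent to $N\ge0$ and $M\ge0$.

**PROPOSITION 2.** *In a game of Class* (iii)*, suppose that $L=1$ and that $K,M,N$ are integers with $M,N\ge0$ and $K\ge N+3$. Then, for all $t\ge1$,*

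$$\begin{aligned}
i'_t&=t^2+Mt, & j'_t&=Kt^2+\Big[MK+\frac{K-1}{2}\Big]t+\theta_t,\\
l'_t&=t^2+(M+1)t,\qquad & k'_t&=Kt^2+\Big[MK+\frac{K+1}{2}\Big]t+\theta_t,
\end{aligned}\tag{3.3}$$

*where $\theta_t=N-(K-3)/2$ for odd $t$ and $\theta_t=0$ for even $t$.*

**PROOF.** The process starts at $(N,M)$, in state $\sigma_4$, so $a_1=N$ and $i_1=M+1$. The coordinates are always integers, so (3.2) forces $b_t=c_t=1$ and $d_t=0$. Thus (3.1) becomes

$$j_t=Ki_t+a_t+1,\qquad k_t=j_t+1,\qquad Kl_t=k_t+a_{t+1}+1,\qquad i_{t+1}=l_t+1. \tag{3.4}$$

Adding the first three equations gives

$$K(l_t-i_t)=a_t+a_{t+1}+3. \tag{3.5}$$

If $a_t\le K-3$, as is the case for $t=1$, the right side is a multiple of $K$ strictly between $0$ and $2K$. It therefore equals $K$, and so $a_{t+1}\le K-3$ also. Consequently $a_t+a_{t+1}=K-3$ and $l_t=i_t+1$ for every $t$. With the last equation of (3.4), this gives

$$i_t=M+2t-1,\qquad l_t=M+2t,\qquad a_1+\dots+a_t=\frac{K-3}{2}\,t+\theta_t.$$

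Summing the first two expressions gives $i'_t$ and $l'_t$. By (3.4), $j'_t=Ki'_t+(a_1+\dots+a_t)+t$ and $k'_t=j'_t+t$, which are the other two formulas. $\blacksquare$

**REMARK.** The cases $2\le K<N+3$ are left for separate treatment in [6]. Equations (3.4) and (3.5) hold for every integer $K\ge1$ and settle these cases too. Write $N=hK+u$ with $h$ an integer and $0\le u<K$. Let $v$ be the least nonnegative residue of $-N-3$ modulo $K$, and put $g=(u+v+3)/K$. By (3.2) and (3.5), the sequence $a_t$ is $N,v,u,v,u,\dots$. Hence $i_1=M+1$, $l_1=i_1+g+h$, and

$$i_t=M+1+h+(g+1)(t-1),\qquad l_t=i_t+g\qquad(t\ge2).$$

The values of $j_t$ and $k_t$ follow from (3.4).

The long-run behavior also follows from (3.1), with no restriction on the parameters. Constants implied by $O(\cdot)$ depend only on the game and the priors.

**PROPOSITION 3.** *In a game of Class* (iii)*, with any beta priors, the relative frequencies of $\sigma_4,\sigma_3,\sigma_1,\sigma_2$ in the first $m$ plays are*

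$$\frac{(1,\ K,\ KL,\ L)}{(K+1)(L+1)}+O(m^{-1/2}). \tag{3.6}$$

*In particular, the frequencies of $\alpha_1$ and $\beta_1$ converge to $p^*$ and $q^*$ with errors $O(m^{-1/2})$. Neither error is $o(m^{-1/2})$.*

**PROOF.** By (3.1) and (3.2),

$$i_t<\frac{j_t}{K}<\frac{k_t}{KL}<\frac{l_t}{L}<i_{t+1}, \tag{3.7}$$

and the four gaps in this chain are bounded independently of $t$. Since the $i_t$ are positive integers, it follows that

$$i_t\ge t,\qquad i_t=O(t),\qquad (i_t,j_t,k_t,l_t)=i_t\,(1,K,KL,L)+O(1).$$

Let play $m$ fall in cycle $t$. That cycle has $O(t)$ plays, and only finitely many plays precede the first cycle. The numbers of visits to the four states in the first $m$ plays are therefore

$$i'_t\,(1,K,KL,L)+O(t).$$

Their sum is $m=(K+1)(L+1)\,i'_t+O(t)$. Also $m\ge1+2+\dots+(t-1)$, so $t=O(\sqrt m)$. Division by $m$ gives (3.6).

For the last assertion, $A_1-p^*m$ falls by $p^*i_t\ge p^*t$ during the $t$th run of $\sigma_4$. At one end of that run its absolute value is thus at least $p^*t/2$, while $m=O(t^2)$. The same argument applies to $B_1-q^*m$. $\blacksquare$

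The limit in (3.6) is the distribution of the state when the equilibrium strategies are played independently. Each competitor's realized average return therefore tends to his equilibrium return. For general results relating realized and expected returns in fictitious play, see [11].

This completes the proof of the main result. The other two classes can be read directly from (2.1) and Table 1.

**PROPOSITION 4.** *Let the players have any beta priors.*

(a) *In Class* (i)*, play is eventually constant at a pure equilibrium.*

(b) *In Class* (ii)*, either play is absorbed in one of the pure equilibria $\sigma_2,\sigma_3$, or it oscillates forever between $\sigma_1$ and $\sigma_4$. In the latter case the frequencies of $\alpha_1$ and $\beta_1$ are $p^*+O(1/m)$ and $q^*+O(1/m)$.*

(c) *In Class* (ii) *with $K=L$, play oscillates forever if $N=KM$.*

(d) *In Class* (ii)*, suppose that $K=L$ and that $K,M,N$ are integers with $M,N\ge0$. Then play oscillates forever only if $N=KM$. In that case it opens with $M+1$ plays of $\sigma_4$, and then repeats a block of $K$ plays of $\sigma_1$ followed by one play of $\sigma_4$.*

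**PROOF.** (a) By (2.1), $X>0$ throughout, so Player I always chooses $\alpha_2$. Then $Y$ changes by $U\ne0$ at every play and eventually has the sign of $U$. From then on Player II uses his best reply to $\alpha_2$.

(b) By Table 1, $\sigma_2$ and $\sigma_3$ are absorbing and every run of $\sigma_1$ or $\sigma_4$ is finite. If absorption never occurs, each coordinate falls by a fixed amount when nonnegative and rises by one when negative. Both are therefore bounded. The frequencies follow on rewriting (2.1) as

$$x=N+(K+1)(B_1-q^*m),\qquad y=LM+(L+1)(A_1-p^*m).$$

(c) When $K=L$, plays of $\sigma_1$ and $\sigma_4$ preserve $x-y$, whose initial value is $N-KM$. If this is zero, the two signs always agree.

(d) If play oscillates forever, $y$ descends from $KM$ to $-K$ in $M+1$ steps. It then repeatedly climbs to $0$ in $K$ steps and returns to $-K$ in one. This is the stated pattern. The sign of $x=y+N-KM$ must agree with that of $y$ both at $y=0$ and at $y=-1$. Hence $0\le N-KM<1$, and so $N=KM$. $\blacksquare$

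Propositions 2 and 6 of [6] assert perpetual oscillation when $K=L$ and the two prior means have a common value $e$. In that situation

$$N-KM=(n^{\mathrm I}-n^{\mathrm{II}})(K+1)(e-q^*).$$

By Proposition 4, those propositions and the accompanying claim of convergence to the mixed equilibrium hold once one adds that $n^{\mathrm I}=n^{\mathrm{II}}$ or $e=q^*$. Example 3 shows that they can fail otherwise.

## 4. Illustrative Examples

**EXAMPLE 1.** Industry (1) of [6, §4] belongs to Class (iii), with $K=6$ and $L=M=N=1$. Its first four runs move the point $(x,y)$ as follows:

$$(1,1)\to(13,-1)\to(-1,-15)\to(-16,0)\to(2,3).$$

Their lengths are $2,14,15,3$, as reported there. The overshoot $a_t$ alternates between $1$ and $2$, and the second cycle has runs of lengths $4,27,28,5$. Thus $j'_2=41$, in agreement with (3.3). The limiting frequencies of $\sigma_4,\sigma_3,\sigma_1,\sigma_2$ are $(1,6,6,1)/14$.

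**EXAMPLE 2.** Matching pennies with uniform priors has $K=L=1$ and $M=N=0$. The Remark applies with $h=u=v=0$ and $g=3$, and the successive runs have lengths $1,2,3,4,5,\dots$. Here $i'_t=2t^2-t$, so the condition $K\ge N+3$ cannot simply be dropped from Proposition 2.

**EXAMPLE 3.** Consider the following game of Class (ii).

| | $\beta_1$ | $\beta_2$ |
|---|---|---|
| $\alpha_1$ | 3, 3 | 2, 4 |
| $\alpha_2$ | 4, 2 | 1, 1 |

It has $K=L=1$ and $p^*=q^*=1/2$. Take $(r^{\mathrm I},n^{\mathrm I})=(2,3)$ and $(r^{\mathrm{II}},n^{\mathrm{II}})=(4,6)$. Both prior means are $2/3$, while $N=1$ and $M=2$. All the printed hypotheses of Propositions 2 and 6 of [6] are met. Nevertheless the path begins

$$(1,2)\to(0,1)\to(-1,0),$$

and the state is $\sigma_2$ from the third play onward. The competitor with the weaker prior switches first, and his opponent then has no reason to switch.

## 5. Summary

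In Class (iii), the length of each run is a fixed multiple of the preceding length plus a bounded positive correction, and the four multipliers have product one. Cycle lengths therefore grow linearly, and the frequencies approach the mixed equilibrium. Under the integrality and payoff conditions of [6], three of the four overshoots are constant and the fourth obeys the reflection $a\mapsto K-3-a$. This accounts for the quadratic formulas and for their dependence on the parity of $t$.

Two extensions seem worth examining. One is to extract exact counts from (3.1) for general rational $K$ and $L$. The other is to allow the competitors to discount old observations, so that the steps in Table 1 are no longer constant.
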